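# Using induced matchings to compress linear programs for Monge dynamic programs and the economic lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A dynamic program with Monge arc costs can be solved without inspecting most of its arcs, but its linear programming formulation has a variable for every arc. We show that the linear program can be compressed as well. For every real $n\times n$ Monge array, the optimal transportation cost, as a function of supplies and demands, has an exact extended formulation with $O(n^{3/2})$ inequalities. If the positive mixed differences of the array lie within a factor $\Delta$ of each other, then $n\exp(O(\log^{2/3}n))(1+\log\Delta)$ inequalities suffice. For polynomially bounded integer entries this is $n^{1+o(1)}$, and the exponent 1 is optimal. The bounds carry over to the economic lot-sizing problem with given demands and unit costs, in the space of the set-up variables and the total variable cost. Speculative motives are allowed, and several extensions are treated. The formulations are dense, which we show to be unavoidable for generic Monge arrays.

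**Keywords:** Dynamic programming; Extended formulations; Monge arrays; Lot-sizing

## 1. Introduction

A dynamic program on an acyclic network is also a linear program, with one flow variable per arc (see Martin et al. [13]). For algorithms, the number of arcs has long ceased to be a barrier. Aggarwal and Park [1], Federgruen and Tzur [5] and Wagelmans et al. [20] solve the $T$-period economic lot-sizing problem (ELS) of Wagner and Whitin [21] in $O(T\log T)$ time, although its network has $\Theta(T^2)$ arcs. Van Hoesel, Wagelmans and Moerman [18] show that geometric techniques solve every recursion

$$G(i)=A_i+\min_{0\le j<i}\{G(j)+B_j+C_iD_j\},\qquad 1\le i\le n, \tag{1}$$

in $O(n\log n)$ time. They compare these techniques with matrix searching (cf. Klawe [9]), which applies to

$$G(j)=\min_{0\le i<j}\{G(i)+c_{ij}\},\qquad 1\le j\le n, \tag{2}$$

when $c$ has the Monge property.

It is natural to ask whether the linear programs can be reduced in a similar way. This matters because it is the linear program that serves as a building block of multi-item models. A fast algorithm does not by itself imply a small linear program (Rothvoß [15]). Moreover, (2) poses a difficulty that (1) does not: it has $\Theta(n^2)$ independent coefficients. An algorithm reads only a few of them, but which ones depends on the node costs, and a single formulation for all node costs must contain them all.

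The classical exact formulations of ELS have quadratic size (Eppen and Martin [4], Pochet and Wolsey [14]). Van Vyve and Wolsey [19] obtain smaller ones by giving up exactness. Goemans [7] uses sorting networks to formulate the permutahedron with $O(n\log n)$ inequalities, which covers Monge arrays whose mixed differences are all equal. For general Monge arrays we know of no earlier formulation of size $O(n^{2-\varepsilon})$ with $\varepsilon>0$.

This paper has three parts. In Section 2 we show that the transportation cost function of an $n\times n$ Monge array has a formulation with $O(\psi(n,\Delta))$ inequalities, where

$$\psi(n,\Delta)=\min\left\{n^{3/2},\ n\,e^{\kappa(\log n)^{2/3}}(1+\log\Delta)\right\}.$$

Here $\Delta$ is the ratio of the largest to the smallest positive mixed difference, and $\kappa$ is a sufficiently large absolute constant. The second bound is our main result. Its proof stores many different linear systems as submatrices of one matrix that has hardly more rows and columns than each of them. For this we use the induced matchings that Ruzsa and Szemerédi [16] derived from a construction of Behrend [2]. Birk et al. [3] used such matchings to share communication channels.

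The idea that well-separated parts of a polyhedron can share variables is due to Shitov [17] and Kwan et al. [10], who work in fixed dimension. Our proof of the bound $n^{3/2}$ adapts the colouring and rescaling scheme of [10]. Savings in formulations of Cartesian products have recently been found by Liu [12].

The second part, Sections 3 and 4, applies these results to (1), (2) and the lot-sizing models of [18]. The third part, Section 5, shows what cannot be saved. Section 6 contains some final remarks.

## 2. Compression techniques for Monge arrays

A *formulation* of a polyhedron is a system of linear equations and inequalities, possibly with extra variables, whose solution set projects onto that polyhedron. Its *size* is the number of inequalities, including sign constraints (cf. Yannakakis [22]). For a vector, $\|\cdot\|$ denotes the sum of the absolute values of its entries. For a matrix, it denotes the largest norm of a column.

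### 2.1. The transportation cone

Let $c$ be an $n\times n$ array. For $1\le k,l<n$, the *cell* $e=(k,l)$ has *weight*

$$w_e=c_{k,l+1}+c_{k+1,l}-c_{kl}-c_{k+1,l+1}.$$

The array is *Monge* if all these mixed differences are non-negative. Its *spread* $\Delta$ is the ratio of the largest to the smallest positive weight, with $\Delta=1$ if there is none. All weights vanish exactly when the array is *separable*, i.e., of the form $u_i+v_j$.

Vectors $\alpha,\beta\in\mathbb R^n_+$ are *balanced* if they have the same sum. A *plan* for them is an array $\mu\ge0$ with row sums $\alpha$ and column sums $\beta$. Let $\Phi_c(\alpha,\beta)$ be the minimum of $\langle c,\mu\rangle=\sum c_{ij}\mu_{ij}$ over all plans. We want to formulate

$$E(c)=\{(\alpha,\beta,t):\ \alpha,\beta\text{ balanced},\ t\ge\Phi_c(\alpha,\beta)\}.$$

This cone is generated by $(0,0,1)$ and the vectors $(\mathbf e_i,\mathbf e_j,c_{ij})$. We call the latter the *generators* of $c$. An array can be *padded* to any larger shape by repeating its last row or column. This only adds cells of weight zero, and the original cone is recovered by setting the new coordinates to zero.

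For $e=(k,l)$, let $\chi_e^+$ be the indicator of $\{(i,j):i\le k,\ j>l\}$ and $\chi_e^-$ the indicator of $\{(i,j):i>k,\ j\le l\}$. Both arrays have weight 1 in $e$ and weight 0 elsewhere. Hence, for any choice of signs for the cells,

$$f=\sum_e w_e\chi_e^{\operatorname{sign}(e)} \tag{3}$$

differs from $c$ by a separable array. Parts (a) and (b) of the next lemma go back to Hoffman [8].

**Lemma 1.** *Let $c,c'$ be Monge, and let $(\alpha,\beta)$ and $(\alpha',\beta')$ be balanced.*

*(a) The signs in (3) can be chosen such that $\langle c,\mu\rangle=\Phi_c(\alpha,\beta)+\langle f,\mu\rangle$ for all plans $\mu$ for $(\alpha,\beta)$, and such that $e'$ has sign $+$ whenever $e$ has sign $+$ and $\chi^+_{e'}\le\chi^+_e$.*

*(b) $\Phi_{c+c'}=\Phi_c+\Phi_{c'}$.*

*(c) If $0\le c\le1$, then $\Phi_c(\alpha,\beta)\le\Phi_c(\alpha',\beta')+\|\alpha-\alpha'\|+\|\beta-\beta'\|$.*

**Proof.** The north-west corner rule gives a plan $\mu^*$, independent of $c$, whose support is a chain in the componentwise order. For each $e$, at least one of $\chi_e^+$ and $\chi_e^-$ vanishes on this chain. Give $e$ the sign $+$ if $\chi^+_e$ does, and $-$ otherwise. Then $f\ge0$ and $\langle f,\mu^*\rangle=0$, while $\langle c-f,\mu\rangle$ is the same for all plans. So $\mu^*$ is optimal, and (a) and (b) follow.

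For (c), take an optimal plan for $(\alpha',\beta')$. Scale down the rows that exceed $\alpha$, and then the columns that exceed $\beta$. The amount still to be shipped is at most $\sum_i(\alpha_i-\alpha_i')^++\sum_j(\beta'_j-\beta_j)^+$, and each unit costs at most 1. □

Cutting the rows and the columns into intervals divides an array into *boxes*. The cells of a box $R$ are those with all four corners in $R$, and $w(R)$ is their total weight. An *antidiagonal* consists of the boxes for which the numbers of the row interval and the column interval have a given sum. On an antidiagonal, $R$ *precedes* $S$ if $S$ has the smaller row indices. In that case, for all cells $e$ of $R$ and $e'$ of $S$,

$$\chi_e^+=1\text{ on }S,\qquad \chi_{e'}^-=1\text{ on }R,\qquad \chi_{e'}^+\le\chi_e^+. \tag{4}$$

Let $G_{RS}=G_{SR}$ be the total weight of the boxes strictly between $R$ and $S$. By (4), every array (3) satisfies

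$$f(q)+f(q')\ge G_{RS}\qquad\text{for all }q\in R,\ q'\in S. \tag{5}$$

Thus a plan that uses two distant boxes of one antidiagonal pays a penalty. We will let such boxes share variables, and the penalty will cover the resulting error.

### 2.2. Cutting an array into boxes

Fix integers $b\ge2$ and $K\ge1$, and put

$$\delta=\frac1{120\,b},\qquad g=9\cdot122\,b\,\lceil 2K\log_2b+3\rceil .$$

We call a Monge array *standard* if it equals $\sum_ew_e\chi^+_e$, has total weight at most 1, and has spread at most 2. Its entries then lie in $[0,1]$.

For $x=(\alpha,\beta,t)$ with $\alpha,\beta$ balanced, define the *mass* and the *shortfall*

$$m(x)=\sum_i\alpha_i,\qquad \varphi_c(x)=\Phi_c(\alpha,\beta)-t.$$

Let $Q_s\subset\mathbb R_+^{2s+1}$ be the cone of such vectors with $\alpha,\beta\in\mathbb R^s_+$ and $0\le t\le m(x)$. On $Q_s$ we have $\|x\|\le3m(x)$, and $\varphi_c(x)\le m(x)$ if $c$ is standard.

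A *list* of side $s$ is a sequence $\mathbf c=(c^1,\dots,c^b)$ of standard $s\times s$ arrays. For $x=(x^1,\dots,x^b)\in Q_s^b$ we put $m(x)=\sum_a m(x^a)$ and

$$\varphi_{\mathbf c}(x)=\max_a\Big\{\varphi_{c^a}(x^a)-\sum_{a'\ne a}m(x^{a'})\Big\}.$$

In words, each array of a list is excused a shortfall equal to the mass in the other arrays.

Let $c$ be standard of side $bs\le b^K$. We derive $g$ lists of side $s$ from it in three steps.

*Step 1.* Cut the rows and the columns into $b$ intervals of length $s$. Then scan the rows of cells in order. Cut between rows $k$ and $k+1$ whenever the cells $(k,\cdot)$ bring the weight accumulated since the previous cut above $\delta$. There are fewer than $120b$ such cuts. We obtain at most $121b^2$ boxes on at most $122b$ antidiagonals, and each box has weight at most $\delta$.

*Step 2.* If $w(R)>0$, define the *scale* $W_R\in\{\delta,\delta/2,\delta/4,\dots\}$ by $W_R/2<w(R)\le W_R$. Otherwise put $W_R=0$. After padding $R$ to side $s$, we can write the restriction of $c$ to $R$ as

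$$W_R\,c^R_{ij}+u^R_i+v^R_j ,$$

where $c^R$ is standard (and zero if $W_R=0$). Since $c^R$ vanishes on its last row and first column, we may take $v^R$ to be the last row of the box. Then $|u_i^R|,|v_j^R|\le1$.

*Step 3.* For each antidiagonal and each positive scale, number the boxes consecutively and divide them into nine *groups* by their number modulo 9. Two boxes $R,S$ of a group of scale $W$ have at least eight boxes of that scale between them, so

$$G_{RS}\ge4W. \tag{6}$$

Positive box weights differ by a factor of at most $2b^{2K}$, so there are at most $g$ groups. Each has at most $b$ boxes. Filling up with zero arrays, we obtain lists $\mathbf c_1,\dots,\mathbf c_g$ from the arrays $c^R$ of the groups.

Now let $y\in Q_s^{121b^2}$ have one component $y^R=(\alpha^R,\beta^R,t^R)$ for each box, any surplus components being ignored. Let $y_\ell\in Q_s^b$ consist of the components of group $\ell$, filled up with zeros. Define a linear map $\Lambda y=(\alpha,\beta,t)$ as follows. The entry $\alpha_i$ is the sum of all entries of the $\alpha^R$ that belong to row $i$ of $c$ or to a copy of it, $\beta$ is defined likewise, and

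$$t=\sum_R\big(W_Rt^R+u^R\cdot\alpha^R+v^R\cdot\beta^R\big).$$

**Lemma 2.** *(a) $\|\Lambda\|\le2$, the vectors $\alpha,\beta$ are balanced, and $\sum_\ell m(y_\ell)\le m(\Lambda y)$.*

*(b) Every generator of $c$ equals $\Lambda y$ for some $y$ whose only non-zero component $y^R$ is a generator of $c^R$.*

*(c) $\varphi_c(\Lambda y)\le\delta\sum_{\ell=1}^g\max\{0,\varphi_{\mathbf c_\ell}(y_\ell)\}$.*

**Proof.** Parts (a) and (b) are immediate from the construction. For (c), let $\mu^R$ be an optimal plan for $c^R$ and $(\alpha^R,\beta^R)$. With copies of rows merged, these plans add up to a plan for $(\alpha,\beta)$ of cost $t+\sum_RW_R\varphi_{c^R}(y^R)$. By Lemma 1(a),

$$\varphi_c(\Lambda y)=\sum_R\big(W_R\varphi_{c^R}(y^R)-\langle f,\mu^R\rangle\big).$$

Boxes of weight zero contribute at most 0. Consider group $\ell$, of scale $W\le\delta$. By (5) and (6), $f\ge2W$ on all its boxes except at most one. Each box on which $f\ge2W$ contributes at most $Wm(y^R)-2Wm(y^R)=-Wm(y^R)$, and any box contributes at most $W\varphi_{c^R}(y^R)$. So the group contributes at most $W\varphi_{\mathbf c_\ell}(y_\ell)$. □

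### 2.3. Superimposing linear systems

We next build a single system for a whole list, which is exact as long as only one array of the list carries mass. For $k=0,\dots,K$ we will define a cone $Z_k\subseteq\mathbb R_+^{r_k}$. It is a product of half-lines and cones $Q_s$, and it does not depend on the arrays. Shorter vectors are extended by zeros where necessary.

A *switch* for a list $\mathbf c$ of side $s=b^k$ is an $r_k\times r_k$ matrix $M$ with the following properties.

(S1) $\|M\|\le1$.

(S2) If the only non-zero component $x^a$ of $x\in Q^b_s$ is a generator of $c^a$, then $Mz=x$ for some $z\in Z_k$ with $\|z\|\le20$.

(S3) $\varphi_{\mathbf c}(x)\le2\|Mz-x\|$ for all $x\in Q_s^b$ and $z\in Z_k$.

Cutting up the $b$ arrays of a list produces $bg$ smaller lists, one for each *pair* $p=(a,\ell)$. We have to store their $bg$ switches in little more than $g$ blocks of rows and columns.

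By the theorem of Behrend [2], there are distinct positive integers $\sigma_1,\dots,\sigma_g\le g\exp(O(\sqrt{\log g}))$ such that $\sigma_\ell+\sigma_{\ell'}=2\sigma_{\ell''}$ only if $\ell=\ell'=\ell''$. The switch of the pair $(a,\ell)$ is placed in column block $X$ and row block $Y$, where

$$X(a,\ell)=\sigma_\ell+a,\qquad Y(a,\ell)=\sigma_\ell-a.$$

Each of $X$ and $Y$ takes at most $N=b+\max_\ell\sigma_\ell$ values, and each value is taken at most $b$ times. The essential property is

$$X(p)=X(a,\ell)\ \text{ and }\ Y(p)=Y(a,\ell')\quad\Longrightarrow\quad p=(a,\ell)=(a,\ell'). \tag{7}$$

Indeed, for $p=(a'',\ell'')$ the sum of the two equations is $2\sigma_{\ell''}=\sigma_\ell+\sigma_{\ell'}$. In graph terms, the pairs with a given $a$ form an induced matching.

We say that $p$ *disturbs* $Y$ if $Y=Y(p')$ for some $p'\ne p$ with $X(p')=X(p)$. A pair $(a,\ell)$ disturbs fewer than $b$ values. By (7), none of them has the form $Y(a,\ell')$.

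**Lemma 3.** *Let $r_0=3b$ and $r_{k+1}=5Nr_k+363b^{k+3}$. There are cones $Z_0,\dots,Z_K$ as above such that every list of side $b^k$, $k\le K$, has a switch.*

**Proof.** A standard array of side 1 is zero, so for $k=0$ we take $Z_0=\mathbb R^{3b}_+$ and the identity matrix.

Let $\mathbf c$ have side $bs$, where $s=b^k$. Apply Section 2.2 to each $c^a$. This gives maps $\Lambda^a$ and variables $y^a$. For each pair $p=(a,\ell)$, let $y_p$ be the part of $y^a$ that belongs to group $\ell$, and let $M_p$ be a switch for the corresponding list.

We introduce further variables $z_X\in Z_k$, $\gamma^+_Y,\gamma^-_Y\in\mathbb R_+^{r_k}$ and $\xi_X,\xi'_Y\in\mathbb R_+$. With $\lambda=1/(20b)$, consider for all $a$, $X$ and $Y$ the equations

$$\Lambda^ay^a=x^a, \tag{8a}$$

$$\lambda\Big[\sum_{p:\,Y(p)=Y}\big(M_pz_{X(p)}-y_p\big)-\gamma_Y^++\gamma_Y^-\Big]=0, \tag{8b}$$

$$\lambda\Big[\,b\|z_X\|+\xi_X-20b\sum_{p:\,X(p)=X}m(y_p)\Big]=0, \tag{8c}$$

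$$\lambda\Big[\,\|\gamma_Y^+\|+\|\gamma_Y^-\|+\xi'_Y-20\sum_{p\text{ disturbs }Y}m(y_p)\Big]=0. \tag{8d}$$

They are linear because all variables are non-negative. Equation (8c) shuts off the column blocks that are not in use, and (8d) relaxes the row blocks that are disturbed.

*Property (S1).* In the matrix of the left-hand sides, the norms of the columns are bounded as follows.

| Variables | $y$ | $z$ | $\gamma^\pm,\ \xi'$ | $\xi$ |
|---|---|---|---|---|
| Bound | $5$ | $1/10$ | $2\lambda$ | $\lambda$ |

For $y$, the four equations contribute at most $2$, $\lambda$, $1$ and $1$. For $z$, equations (8b) and (8c) contribute at most $\lambda b$ each.

Change units by multiplying each variable by its bound and dividing its column by that bound. This leaves the product cone of the variables unchanged. There are at most $121b^3(2s+1)+N(3r_k+2)\le r_{k+1}$ columns and at most $b(2bs+1)+N(r_k+2)\le r_{k+1}$ rows. Adding zero rows and columns gives $M$ and $Z_{k+1}$, and (S1) holds. We continue in the old units.

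*Property (S2).* Let $x^a$ be a generator, and let the other components of $x$ be zero. Choose $y^a$ by Lemma 2(b), and put $y^{a'}=0$ for $a'\ne a$. If the non-zero component of $y^a$ belongs to no group, set all remaining variables to zero.

Otherwise it belongs to some $y_p$, with $m(y_p)=1$. Choose $z_{X(p)}$ by (S2) for $M_p$, and set the other $z_X$ to zero. The sum in (8b) then vanishes unless $p$ disturbs $Y$. In that case it is a single vector $M_{p'}z_{X(p)}$ of norm at most 20. Let $\gamma_Y^\pm$ be the positive and negative parts of this sum. Now (8c) and (8d) determine non-negative $\xi$ and $\xi'$.

The four classes of variables in the table have total norms at most $3$, $20$, $20b$ and $20b$. In the new units, the solution has norm at most $15+2+2+1=20$.

*Property (S3).* Take any $x\in Q_{bs}^b$ and any values of the variables in their cones. Let $\eta_1$ be the total norm of the residuals in (8a). Let $\eta_2,\eta_3,\eta_4$ be the total norms of the square brackets in (8b), (8c) and (8d). The norm that appears in (S3) is

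$$\eta=\eta_1+\lambda(\eta_2+\eta_3+\eta_4).$$

Fix $a$ and put $\varepsilon=\sum_{a'\ne a}m(x^{a'})$. Call a pair $(a',\ell)$ *foreign* if $a'\ne a$, and let $\varepsilon'$ be the sum of $m(y_p)$ over the foreign pairs. By Lemma 2(a), $\varepsilon'\le\varepsilon+\eta_1$. We estimate

$$\Gamma=\sum_{\ell=1}^g\big\|M_{(a,\ell)}z_{X(a,\ell)}-y_{(a,\ell)}\big\|$$

from (8b) for the $g$ distinct values $Y(a,\ell)$. Besides the terms of $\Gamma$, these equations contain three kinds of terms.

- The foreign vectors $y_p$ have total norm at most $3\varepsilon'$.
- For the foreign vectors $M_pz_{X(p)}$, (7) shows that $X(p)$ is not of the form $X(a,\ell)$. So only foreign pairs occur in equation (8c) for $X(p)$. Each $z_X$ appears at most $b$ times, so by (S1) and (8c) these vectors have total norm at most $\eta_3+20b\varepsilon'$.
- The values $Y(a,\ell)$ are disturbed by foreign pairs only. By (8d), the vectors $\gamma^\pm_{Y(a,\ell)}$ have total norm at most $\eta_4+20b\varepsilon'$.

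Therefore

$$\Gamma\le\eta_2+\eta_3+\eta_4+60b\varepsilon'\le20b(\eta-\eta_1)+60b(\varepsilon+\eta_1)\le60b(\eta+\varepsilon).$$

Lemma 1(c), Lemma 2(c) and (S3) for the matrices $M_{(a,\ell)}$ now give

$$\varphi_{c^a}(x^a)\le\eta_1+\varphi_{c^a}(\Lambda^ay^a)\le\eta+2\delta\Gamma\le2\eta+\varepsilon .$$

As $a$ was arbitrary, this is (S3). □

**Theorem 4.** *Let $c$ be a real $n\times n$ Monge array of spread $\Delta$, with $n\ge2$. Then $E(c)$ has a formulation of size $n\exp(O(\log^{2/3}n))(1+\log\Delta)$.*

**Proof.** Put $K=\lceil(\log n)^{1/3}\rceil$ and $b=\lceil n^{1/K}\rceil$, and pad $c$ to side $b^K\le2^Kn$.

Suppose first that $c$ is standard, and let $M$ be a switch for the list $(c,0,\dots,0)$. Consider the convex cone

$$\{x^1\in Q_{b^K}:\ Mz=(x^1,0,\dots,0)\text{ for some }z\in Z_K\}.$$

It contains all generators of $c$ by (S2), and it is contained in $E(c)$ by (S3). Adding the ray $(0,0,1)$ therefore gives $E(c)$. The size is $O(r_K)$, and since $N\ge b$,

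$$r_K\le363(K+1)\,b^3(5N)^K.$$

We have $\log b=O(\log^{2/3}n)$ and $g=O(b\log n)$. Hence $5N\le b\exp(O(\log^{1/3}n))$, and $r_K\le n\exp(O(\log^{2/3}n))$.

In general, divide the cells of positive weight into at most $1+\log_2\Delta$ classes of spread at most 2. Then $c$ is a separable array plus one positive multiple of a standard array for each class. By Lemma 1(b), $\Phi_c$ is a linear function plus the same combination of their cost functions. We formulate each of these separately, with common variables $\alpha$ and $\beta$. □

### 2.4. Arrays of arbitrary spread

If the spread is very large, boxes of very different weights have to share variables. We then cut only once, and we rescale every entry separately.

Pad $c$ to side $s^2$, where $s=\lceil\sqrt n\rceil$, and cut it into $s^2$ boxes of side $s$. On each antidiagonal, colour the boxes of positive weight so that distinct boxes $R,S$ of the same colour satisfy

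$$G_{RS}\ge5\min\{w(R),w(S)\}. \tag{9}$$

Eleven colours suffice. Indeed, if the boxes are coloured in order of non-increasing weight, a box need only differ from the five nearest coloured boxes on either side. The boxes of one colour on one antidiagonal form a *class*.

We identify the entries of each box with *positions* $q\in\{1,\dots,s\}^2$. Let $R^\pm(q)\in[0,w(R)]$ be the value at position $q$ of $R$ of the sum of $w_e\chi_e^\pm$ over the cells of $R$. For distinct boxes of a class, define

$$\rho_{RS}=\begin{cases}R^-&\text{if $R$ precedes $S$,}\\R^+&\text{otherwise,}\end{cases}\qquad\qquad h_{RS}=G_{RS}+\rho_{SR}.$$

**Lemma 5.** *For each class and each position $q$ there are numbers $\theta_R(q)>0$ such that, at $q$,*

$$\theta_S\,(\rho_{RS}+\zeta)\le\theta_R\,(h_{RS}+\zeta)\qquad\text{for all }R\ne S\text{ and }0\le\zeta\le w(R).$$

**Proof.** Let $\pi_{RS}$ be the infimum of $(h_{RS}+\zeta)/(\rho_{RS}+\zeta)$ over $0<\zeta\le w(R)$. Then $\pi_{RS}\ge h_{RS}/(2w(R))>0$. We need $\theta_S/\theta_R\le\pi_{RS}$. Shortest path potentials for the lengths $\log\pi_{RS}$ provide such numbers, provided that the product of the $\pi$ along every cycle is at least 1.

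We use induction on the length of the cycle. Let $S$ be a lightest box on it, with predecessor $R$ and successor $V$ on the cycle. By (9), $G_{RS},G_{SV}\ge5w(S)$, so $\pi_{SV}\ge h_{SV}/(2w(S))\ge1$.

If $V=R$, then $\pi_{RS}\ge G_{RS}/(G_{RS}+\rho_{RS})=G_{RS}/h_{SR}$, and hence $\pi_{RS}\pi_{SR}\ge1$. Otherwise it suffices to show that $\pi_{RV}\le\pi_{RS}\pi_{SV}$. There are three cases, according to which box lies in the middle on the antidiagonal.

If it is $V$, then $\rho_{RV}=\rho_{RS}$ and $h_{RV}\le G_{RS}\le h_{RS}$. So $\pi_{RV}\le\pi_{RS}$.

If it is $S$, then $\rho_{RV}=\rho_{RS}$ and $h_{RV}=G_{RS}+w(S)+h_{SV}$. Thus

$$\frac{h_{RV}}{h_{RS}}\le\frac65+\frac{h_{SV}}{5w(S)}\le\frac{h_{SV}}{2w(S)}\le\pi_{SV},$$

and $h_{RV}+\zeta\le\pi_{SV}(h_{RS}+\zeta)$ for all $\zeta\ge0$.

If it is $R$, then $h_{SV}\ge w(R)+h_{RV}$, and

$$\pi_{RS}\pi_{SV}\ge\frac{5w(S)}{2w(R)}\cdot\frac{w(R)+h_{RV}}{2w(S)}\ge\frac{h_{RV}+w(R)}{w(R)}\ge\pi_{RV}.\qquad\square$$

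**Theorem 6.** *For every real $n\times n$ Monge array $c$, the cone $E(c)$ has a formulation of size $O(n^{3/2})$.*

**Proof.** We define a family $\mathcal F$ of non-negative arrays, each of which is zero where not specified.

(i) For each box $R$: the indicators of its rows and columns, and $R^+$ and $R^-$.

(ii) For each class and each position $q$: the array with value $\theta_S(q)$ at position $q$ of every box $S$ of the class.

(iii) For each box $R$ of a class and each of its two sides: $2s+2$ arrays supported on the boxes $S$ of the class on that side. Put $\omega=\theta_S(q)/\theta_R(q)$. The first $2s$ arrays equal $\omega$ times the indicator that $q$ lies in a given row or column. The last two equal $h_{RS}+\zeta-\omega(\rho_{RS}+\zeta)$, with $\zeta=0$ and $\zeta=w(R)$. These are non-negative by Lemma 5.

There are $s^2$ boxes and at most $22s$ classes, so $|\mathcal F|=O(s^3)$.

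We claim that each array $f$ of Lemma 1(a) is a non-negative combination of $\mathcal F$. On a box $R$, let $f_R$ be the contribution to (3) of the cells of $R$. Any other cell contributes a non-negative function of the row alone or of the column alone, and these are covered by (i). Unless $R$ has positive weight and cells of both signs, $f_R$ equals $R^+$ or $R^-$ and is covered as well.

It remains to treat a class that contains a box $R$ with cells of both signs. By (4) and Lemma 1(a), all cells in later boxes of the antidiagonal have sign $+$, and all cells in earlier boxes have sign $-$. Use the arrays (ii) with coefficients $f_R(q)/\theta_R(q)$. They produce $f_R$ on $R$, and $\omega f_R$ on the other boxes of the class.

Consider the boxes $S$ of the class that come after $R$, and let $\zeta$ be the total weight of the cells of $R$ with sign $+$. On $S$, the cells of $R$, of $S$ and of the boxes in between contribute $h_{RS}+\zeta$ to $f$. What is left to be represented is

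$$h_{RS}+\zeta-\omega f_R=\big[h_{RS}+\zeta-\omega(\rho_{RS}+\zeta)\big]+\omega\big[R^-+\zeta-f_R\big].$$

The first bracket is a convex combination of the last two arrays in (iii). The second bracket is the sum of $w_e(1+\chi_e^--\chi_e^+)$ over the cells of $R$ with sign $+$. It is non-negative and separable, so it is a non-negative combination of row and column indicators. None of the coefficients depends on $S$, so (iii) covers both terms. The boxes before $R$ are treated symmetrically. This proves the claim.

Let $L$ be the linear span of the vectors $(\mathbf e_i,\mathbf e_j,c_{ij},(F_{ij})_{F\in\mathcal F})$, and consider the system

$$(\alpha,\beta,t',z)\in L,\qquad \alpha,\beta,z\ge0,\qquad t\ge t'.$$

Its projection contains $E(c)$. Conversely, take a solution. Then $\alpha,\beta$ are balanced, and Lemma 1(a) gives $f_{ij}=c_{ij}-u_i-v_j$ with $u\cdot\alpha+v\cdot\beta=\Phi_c(\alpha,\beta)$. Write $f=\sum_F\nu_FF$ with $\nu\ge0$. The identity $t'-u\cdot\alpha-v\cdot\beta=\nu\cdot z$ holds for the spanning vectors, and therefore on $L$. Hence $t\ge\Phi_c(\alpha,\beta)$. □

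A pair $(u,v)$ satisfies $u_i+v_j\le c_{ij}$ for all $i,j$ exactly when $t-u\cdot\alpha-v\cdot\beta\ge0$ on $E(c)$. Both our formulations are homogeneous. Farkas' lemma therefore expresses this condition by linear equations, with one non-negative multiplier per inequality. This gives the dual form of the two theorems.

**Corollary 7.** *If $c$ is Monge with spread $\Delta$, then the polyhedron defined by the $n^2$ inequalities $u_i+v_j\le c_{ij}$ has a formulation of size $O(\psi(n,\Delta))$.*

## 3. Smaller formulations for dynamic programs and ELS

### 3.1. The general recursions

Consider an acyclic network with arc costs, a source without entering arcs and a sink without leaving arcs. Its *path polyhedron* is the convex hull of all $(y,z)$ such that $y$ is the incidence vector of the nodes of a source–sink path and $z$ is at least the cost of that path. Linear optimization over this polyhedron solves the dynamic program for every choice of additional node costs.

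A *block* is a complete bipartite set of arcs whose cost array is Monge after reordering its rows and columns. Suppose that the arcs are partitioned into blocks with arrays $c^1,c^2,\dots$. Then the path polyhedron has the formulation

$$\begin{gathered}(\alpha^k,\beta^k,t^k)\in E(c^k)\ \text{ for all }k,\qquad z\ge\sum_kt^k,\qquad y_{\rm source}=y_{\rm sink}=1,\\ y_v=\sum_k\alpha^k_v\ \ (v\ne\text{sink}),\qquad y_v=\sum_k\beta^k_v\ \ (v\ne\text{source}).\end{gathered} \tag{10}$$

Every path clearly gives a solution. Conversely, given a solution, optimal plans for the blocks together form a unit flow with node throughputs $y$ and cost at most $z$. This flow is a convex combination of paths.

The arcs of (1) and (2) form a *triangle*: each node has an arc to every later node. Split the nodes into a first and a second half, set aside the arcs between the halves as a rectangle, and continue within each half. At depth $d$ this gives at most $2^d$ rectangles of side $O(n/2^d)$. The sides add up to $O(n\log n)$, and their $3/2$-th powers add up to $O(n^{3/2})$. The extra logarithm is absorbed by the choice of $\kappa$.

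In (1), order the tails of a rectangle by non-increasing $D_j$ and the heads by non-decreasing $C_i$, as in the divide-and-conquer method of [1]. Each weight is then a product of two non-negative differences, so the rectangle is a block. In (2), each rectangle is a block if the mixed differences of $c$ are all non-negative. The same holds, after reversing the columns, if they are all non-positive. Theorems 4 and 6 now give the following result.

**Theorem 8.** *Consider recursion (1) with arbitrary real coefficients, or recursion (2) with mixed differences that are all non-negative or all non-positive. Its path polyhedron has a formulation of size $O(\psi(n,\Delta))$, where $\Delta$ is the largest spread of the blocks above. If the $C_i$ and $D_j$, respectively the $c_{ij}$, are integers of absolute value at most $U\ge1$, then $\Delta\le4U^2$.*

### 3.2. The economic lot-sizing problem

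We use the notation of [18]. Period $t$ has demand $d_t>0$, set-up cost $f_t$, unit production cost $p_t$ and unit holding cost $h_t$. A double index denotes a sum, as in $d_{st}=d_s+\dots+d_t$, and $r_t=p_t+h_{tT}$.

For $y\in\{0,1\}^T$ with $y_1=1$, let $\operatorname{cost}(y)$ be the least variable cost when production is allowed only in the periods with $y_t=1$. The *set-up polyhedron* is the convex hull of all such $(y,z)$ with $z\ge\operatorname{cost}(y)$.

By the zero-inventory property, $\operatorname{cost}(y)$ is, up to a constant, the length of a shortest path from 1 to $T+1$ through allowed periods. Arc $(t,\tau)$ has length $r_td_{1,\tau-1}-r_td_{1,t-1}$. This is of the form (1), whether or not there are speculative motives.

Recursion (2) covers holding costs that depend on the age of the stock, as in Levi et al. [11]. Here serving period $u$ from period $t\le u$ costs an arbitrary amount $H(t,u)$, non-increasing in $t$. Arc $(t,\tau)$ has length $\sum_{u=t}^{\tau-1}H(t,u)$, and the mixed differences are $H(t,\tau)-H(t+1,\tau)\ge0$. This model has $\Theta(T^2)$ independent parameters.

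**Theorem 9.** *In both models, the set-up polyhedron has a formulation of size $O(T^{3/2})$. If the demands and variable cost coefficients are integers of absolute value at most $U$, it also has one of size $T^{1+o(1)}\log(2U)$.*

**Proof.** Take $(y',z)$ in the path polyhedron and require $y'_t\le y_t\le1$ for $t\le T$. Every point of the set-up polyhedron is obtained in this way. Conversely, regard $(y',z)$ as a random path. Add a set-up in each unused period $t$ with probability $(y_t-y'_t)/(1-y'_t)$. The resulting set-up vector has expectation $y$ and expected cost at most $z$. The size follows from Theorem 8, since $\log\Delta=O(\log(2TU))$ for integer data. □

Consequently, if several items interact only through their set-up variables, as in joint replenishment, then their shortest path formulations can be replaced by these without changing the linear programming bound.

## 4. Formulations for extensions of ELS

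A separable part of the arc costs of a block is linear in the variables $\alpha^k,\beta^k$ of (10), so it can be moved to the objective function. In the models below this applies to all set-up and start-up costs, which we assume to be non-negative. It remains to identify the triangles and their product terms.

### 4.1. Backlogging

Let $h_t^+$ and $h_t^-$ be the unit holding and backlogging costs. Zangwill's network [23] has nodes $1,\dots,T+1$ and $1',\dots,T'$. Arc $(s,t')$, $s\le t$, serves periods $s,\dots,t-1$ from period $t$. Arc $(t',u)$, $t<u$, pays for the set-up in $t$ and serves periods $t,\dots,u-1$. Up to separable terms, their costs are

$$-(p_t+h^-_{1,t-1})\,d_{1,s-1}\qquad\text{and}\qquad(p_t-h^+_{1,t-1})\,d_{1,u-1}.$$

So there are two triangles of the form (1), together with $T$ single arcs.

### 4.2. Start-up costs

Let $g_t$ be the cost of a start-up in period $t$. By [18, Section 4.2], the optimal value in terms of the costs $r_t$ is $F(1)$, where $F(T+1)=F'(T+1)=f_{T+1}=0$ and

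$$F(t)=\min_{\tau\le t}\{g_\tau+f_{\tau t}\}+F'(t),$$

$$F'(t)=\min_{\tau>t}\big\{r_td_{t,\tau-1}+\min\{F(\tau),\ f_{t+1,\tau}+F'(\tau)\}\big\}.$$

The first line gives $T$ single arcs. The second gives two triangles with product term $r_td_{1,\tau-1}$, since $f_{t+1,\tau}=f_{1\tau}-f_{1t}$ is separable.

### 4.3. Learning effects in set-ups

Let the $k$-th set-up cost $f_t(k)$ if it takes place in period $t$. The network of [18, Section 4.3] has source $(0,0)$ and arcs from $(\tau-1,k-1)$ to $(t,k)$, $k\le\tau\le t$, of cost $f_\tau(k)+r_\tau d_{\tau t}$. We join the nodes $(T,k)$ to a sink. The other $\Theta(T^3)$ arcs form one triangle of the form (1) for each $k$.

Applying Section 3.1 to each triangle proves the following theorem.

**Theorem 10.** *ELS with backlogging and ELS with start-up costs are each solved by a linear program of size $O(T^{3/2})$ whose constraints do not depend on the non-negative set-up and start-up costs. If the demands and unit costs are integers of absolute value at most $U$, size $T^{1+o(1)}\log(2U)$ suffices. With learning effects the same holds, with sizes $O(T^{5/2})$ and $T^{2+o(1)}\log(2U)$.*

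## 5. Limits to compression

The next result shows that the exponent of $n$ in Theorem 4 cannot be lowered. It also explains why the construction uses dense matrices. The second part uses the transcendence argument of Fiorini et al. [6].

**Theorem 11.** *Every formulation of $E(c)$ has size at least $2n$. If the entries of $c$ are algebraically independent over $\mathbb Q$, then every formulation has at least $n^2$ non-zero coefficients. There are such Monge arrays of spread less than 2.*

**Proof.** The cone $E(c)$ has dimension $2n$ and contains no line. Hence the lineality space of the solution set of a formulation projects to zero. Modulo that space, the dimension of the solution set is at most the number of inequalities. This proves the first statement.

Each $c_{ij}=\min\{t:(\mathbf e_i,\mathbf e_j,t)\in E(c)\}$ is the value of a linear program over the field generated by the coefficients, so it lies in that field. The transcendence degree of the field is at most the number of non-zero coefficients, which proves the second statement.

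Finally, the arrays with all weights in $(1,2)$ form a non-empty open set, and such a set contains arrays with algebraically independent entries. □

For these arrays, any network in which the $c_{ij}$ occur as shortest path lengths has at least $n^2$ arcs, because the $c_{ij}$ lie in the rational span of the arc lengths. Thus Theorems 4 and 6 cannot be obtained by finding a smaller dynamic programming network.

## 6. Summary and concluding remarks

We have shown that the Monge property reduces the size of linear programs as well as the running time of algorithms. For all real data, $O(n^{3/2})$ inequalities suffice. When $\log\Delta=n^{o(1)}$, so in particular for polynomially bounded integers, $n^{1+o(1)}$ inequalities suffice. The results apply to both types of recursion compared in [18].

Two restrictions should be kept in mind. First, the lot-sizing formulations are built for given demands and unit costs. They represent the set-ups and the total variable cost, but not the individual production quantities. Second, the constants are large and the matrices are dense, so we make no claim about computation times.

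We do not know whether the dependence on $\Delta$ in Theorem 4 is necessary. For unrestricted real Monge arrays, the worst-case exponent lies between 1 and $3/2$.

## References

[1] Aggarwal, A., and Park, J.K., "Improved algorithms for economic lot size problems", *Operations Research* 41 (1993) 549–571.

[2] Behrend, F.A., "On sets of integers which contain no three terms in arithmetical progression", *Proceedings of the National Academy of Sciences* 32 (1946) 331–332.

[3] Birk, Y., Linial, N., and Meshulam, R., "On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels", *IEEE Transactions on Information Theory* 39 (1993) 186–191.

[4] Eppen, G.D., and Martin, R.K., "Solving multi-item capacitated lot-sizing problems using variable redefinition", *Operations Research* 35 (1987) 832–848.

[5] Federgruen, A., and Tzur, M., "A simple forward algorithm to solve general dynamic lot sizing models with n periods in O(n log n) or O(n) time", *Management Science* 37 (1991) 909–925.

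[6] Fiorini, S., Rothvoß, T., and Tiwary, H.R., "Extended formulations for polygons", *Discrete & Computational Geometry* 48 (2012) 658–668.

[7] Goemans, M.X., "Smallest compact formulation for the permutahedron", *Mathematical Programming* 153 (2015) 5–11.

[8] Hoffman, A.J., "On simple linear programming problems", in: V. Klee (ed.), *Convexity*, American Mathematical Society, Providence, RI, 1963, 317–327.

[9] Klawe, M.M., "A simple linear time algorithm for concave one-dimensional dynamic programming", Technical Report 89-16, University of British Columbia, 1989.

[10] Kwan, M., Sauermann, L., and Zhao, Y., "Extension complexity of low-dimensional polytopes", arXiv:2006.08836, 2020.

[11] Levi, R., Roundy, R.O., and Shmoys, D.B., "Primal-dual algorithms for deterministic inventory problems", *Mathematics of Operations Research* 31 (2006) 267–284.

[12] Liu, M., "Unbounded savings in the extension complexity of Cartesian products", arXiv:2611.33631, 2026.

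[13] Martin, R.K., Rardin, R.L., and Campbell, B.A., "Polyhedral characterization of discrete dynamic programming", *Operations Research* 38 (1990) 127–138.

[14] Pochet, Y., and Wolsey, L.A., "Polyhedra for lot-sizing with Wagner–Whitin costs", *Mathematical Programming* 67 (1994) 297–323.

[15] Rothvoß, T., "The matching polytope has exponential extension complexity", *Journal of the ACM* 64 (2017), Article 41.

[16] Ruzsa, I.Z., and Szemerédi, E., "Triple systems with no six points carrying three triangles", *Colloquia Mathematica Societatis János Bolyai* 18 (1978) 939–945.

[17] Shitov, Y., "Sublinear extensions of polygons", arXiv:1412.0728, 2014.

[18] Van Hoesel, S., Wagelmans, A., and Moerman, B., "Using geometric techniques to improve dynamic programming algorithms for the economic lot-sizing problem and extensions", *European Journal of Operational Research* 75 (1994) 312–331.

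[19] Van Vyve, M., and Wolsey, L.A., "Approximate extended formulations", *Mathematical Programming* 105 (2006) 501–522.

[20] Wagelmans, A., Van Hoesel, S., and Kolen, A., "Economic lot sizing: An O(n log n) algorithm that runs in linear time in the Wagner–Whitin case", *Operations Research* 40 (1992) S145–S156.

[21] Wagner, H.M., and Whitin, T.M., "Dynamic version of the economic lot size model", *Management Science* 5 (1958) 89–96.

[22] Yannakakis, M., "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences* 43 (1991) 441–466.

[23] Zangwill, W.I., "A backlogging model and a multi-echelon model of a dynamic economic lot size production system: A network approach", *Management Science* 15 (1969) 506–527.
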